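\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}

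\begin{document}

\title[The Exact Minimax Risk of Breakpoint Estimation]{The Exact Minimax Risk of Breakpoint Estimation in High-Dimensional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62H25; Secondary 62C20, 62M10, 62R07}
\keywords{Structural breaks, breakpoint estimation, weak factors, minimax risk, quasi-maximum likelihood, signal-to-noise threshold}

\begin{abstract}
We determine the exact asymptotic minimax risk of dating a break in a Gaussian factor model with $n$ observations and dimension $p$ at least of order $n$. The model contains strong factors, including pervasive ones, and weak factors of the critical strength $\sqrt{p/n}$, at which principal components are inconsistent. The smallest possible probability of missing the breakpoint by more than $r$ observations converges to its counterpart in a change-point problem of fixed dimension, whose covariances are given by an explicit matrix equation. A quasi-maximum-likelihood (QML) estimator on a new signal space attains this limit in polynomial time, without knowing the parameters or the numbers of factors and breaks. An all-or-nothing signal-to-noise threshold follows: above it the dating error stays bounded, and below it not even the break fraction can be estimated consistently. The dimension may grow arbitrarily fast.
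\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

When the co-movement of a large panel changes, one wants to know the date. The change need not be dramatic. A small group of series may start to move together, or the exposures to a market factor may shift slightly. This paper asks how accurately such a break can be dated by any method, and which method achieves that accuracy.

The standard procedure has two steps. The observations $x_1,\dots,x_n\in\R^p$ are reduced to a low-dimensional signal series $(y_t)$, usually their leading principal components. Then one minimizes the QML objective
\begin{equation}\label{eq:qml}
J_n(\nu)=\nu\log\det(\widehat\Sigma_{0:\nu}+\varepsilon I)+(1-\nu)\log\det(\widehat\Sigma_{\nu:1}+\varepsilon I),
\end{equation}
formed from the second moments of $(y_t)$ before and after the sample fraction $\nu$. Gurdogan and Menz~\cite{GM} found a sharp pathwise signal-to-noise threshold for the second step, and deduced consistency in pervasive factor models. They point out that success depends on the choice of the signal, that principal components can hide a break, and that inconsistent sample eigenvectors obstruct an extension of their theory. These observations are our starting point. We look for the best signal when the eigenvectors are inconsistent.

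The theory of break dating in factor models~\cite{BKW,BHS,DBH} works under conditions that make the estimated factors consistent. For general covariance matrices, Wang, Yu and Rinaldo~\cite{WYR} obtain localization rates and a phase transition up to logarithmic factors. D\"ornemann and Paul~\cite{DP} test for changes in supercritical spiked eigenvalues when $p$ is proportional to $n$, and~\cite{AV} gives exact asymptotics for a class of change-point estimators in regression. Limit laws and efficient estimators are classical in fixed dimension~\cite{Hinkley,Ritov}. We know of no exact minimax result for dating a break in a high-dimensional factor model.

To describe ours, suppose first that all factors are weak. Regime $j$ occupies a fraction $w_j$ of the sample and has covariance $I_p+\sqrt{p/n}\,UA_jU^\top$, where $U$ is an unknown $p\times q$ isometry. Let $\sqrt{n/p}\to\kappa\in[0,\infty)$, and let $Y\succeq0$ be the largest solution of
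\begin{equation}\label{eq:intro}
Y=R(I+\kappa R)^{-1},\qquad R=\sum_jw_j\bigl[A_j-A_j(I+YA_j)^{-1}\bigr].
\end{equation}
Theorem~\ref{thm:minimax} says that dating the $j$th break is asymptotically exactly as hard as dating a switch between the two known laws
\[
N(0,I_q+Y^{1/2}A_jY^{1/2})\quad\text{and}\quad N(0,I_q+Y^{1/2}A_{j+1}Y^{1/2}).
\]
Knowing $U$ would correspond to $Y=\kappa^{-1}I$, so $Y$ records the whole cost of the unknown loadings. The theorem also covers strong factors whose covariance changes or whose loadings shift. By Theorem~\ref{thm:qml}, the QML objective attains the minimax risk once it is given the right signal.

The formula contains a sharp threshold (Theorem~\ref{thm:threshold}). If the $A_j$ have no common invariant subspace other than $\{0\}$ and $\R^q$, the breaks can be dated with bounded error if and only if
\begin{equation}\label{eq:introSNR}
\Bigl\|\sum_jw_j\,A_j\otimes A_j\Bigr\|>1 .
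\end{equation}
If the norm is less than one, the break fractions cannot be estimated consistently. Both statements hold when $p/n\to\infty$. In that case every vector in the span of the data is asymptotically orthogonal to the weak loadings, and yet a break above the threshold is located to within $O_P(1)$ observations.

Several ingredients come from the study of spiked matrices with $p$ proportional to $n$. Equation~\eqref{eq:intro} is a Gaussian case of the state evolution for low-rank matrix estimation~\cite{LKZ,Reeves}. For $q=1$ it describes optimally weighted PCA~\cite{HYFB,BNIM}. The norm in~\eqref{eq:introSNR} is the threshold for weak recovery of a subspace by message passing~\cite{Troiani}. Defilippis et al.~\cite{Def} proposed a spectral method with matrix weights for this problem, and Krzakala, Mergny and Piccolo~\cite{KMP} proved that it reaches the threshold; see also~\cite{Li,DHL,YSL}. Our estimator uses an operator of this kind. Weak recovery does not settle our question, however, because a direction correlated with the loadings may be blind to the break. We show that the approximate kernel of the operator carries all the information relevant to the date. The proof uses Gaussian integration by parts and needs no analysis of spectral edges. This is why it applies to all $p\gtrsim n$.

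An exact risk requires a specified noise law, and we take the noise to be Gaussian and white. The general errors of~\cite{GM} are therefore not covered, although the factors can be treated pathwise (Corollary~\ref{cor:path}). We do not treat $p=o(n)$ or fixed $n$, and we leave open whether the break fraction is estimable exactly at the threshold.

Section~\ref{sec:frame} sets up the model and states the minimax theorem and the threshold. Section~\ref{sec:qml} constructs the estimator. All proofs are in Section~\ref{sec:proofs}.

\section*{Conventions and notation}

\begin{itemize}[leftmargin=*]
\item We write $|\cdot|$ for Euclidean length and cardinality, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Spaces of matrices carry the Frobenius inner product.
\item $A^+$ is the pseudoinverse of $A$, $\ran A$ is its range, and $P_\cK$ is the orthogonal projection onto $\cK$.
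\item Factors indexed by $t\in T$ are the rows of a matrix such as $b\in\R^{T\times q}$. Observations are the columns of $X\in\R^{p\times T}$.
\item ``With high probability'' (whp) means with probability tending to one. The constants $c,C>0$ do not depend on $n$ and may vary.
\end{itemize}

\section{Framework for breakpoint estimation with strong and weak factors}\label{sec:frame}

Throughout, $n\to\infty$, $p=p_n$, and $\kappa_n:=\sqrt{n/p}\to\kappa\in[0,\infty)$.

\begin{assumption}\label{ass}
We fix break fractions $0=\theta_0<\dots<\theta_K=1$, put $w_j=\theta_j-\theta_{j-1}$, and fix $q_0\ge0$ and $q\ge1$. Regime $j$ is described by a latent vector $(g,b)\in\R^{q_0}\times\R^q$ with
\begin{equation}\label{eq:latent}
g\sim N(0,\Omega_j),\qquad b=M_jg+A_j^{1/2}f,\qquad f\sim N(0,I_q)\text{ independent of }g,
\end{equation}
where $\Omega_j\succ0$ and $A_j\succeq0$. Let $\Psi_j$ be the covariance of $(g,b)$ and $B_j=M_j\Omega_jM_j^\top+A_j$ that of $b$. We assume
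\[
\Psi_j\ne\Psi_{j+1},\qquad\sum_jw_jM_j\Omega_j=0,\qquad\sum_jw_jB_j\succ0.
\]
\end{assumption}

\begin{defn}[The model]\label{def:model}
Fix $\delta_n\to0$ with $\delta_n\sqrt n\to\infty$. The class $\cP_n$ consists of the laws of
\[
x_t=\sigma(\Lambda_0g_t+\Lambda b_t+e_t),\qquad1\le t\le n,
\]
with $\sigma>0$ and the following properties.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item The breakpoints $0=\tau_0<\dots<\tau_K=n$ satisfy $|\tau_j/n-\theta_j|\le\delta_n$.
\item The loadings satisfy $\Lambda^\top\Lambda=\kappa_n^{-1}I_q$, $\Lambda_0^\top\Lambda=0$ and $\Lambda_0^\top\Lambda_0\succeq(\kappa_n\delta_n)^{-1}I_{q_0}$.
\item The errors $e_t$ are independent $N(0,I_p)$ vectors, independent of the factors.
\item The factors $\xi_t=(g_t,b_t)$ are independent. For $\tau_{j-1}<t\le\tau_j$ they have law $N(0,\Psi_{j,n})$, where $\|\Psi_{j,n}-\Psi_j\|\le\delta_n$.
\end{enumerate}
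\end{defn}

\begin{remark}
The orthogonality conditions are a choice of coordinates. They result from diagonalizing the pooled signal covariance and separating the eigenvalues of order $\sqrt{p/n}$ from the larger ones. The strong factors may have any larger strength. A break may change their covariance $\Omega_j$, their loadings $\Lambda_0+\Lambda M_j$, or the weak loadings $\Lambda A_j^{1/2}$. Weak factors may appear and vanish. The condition $\Omega_j\succ0$ excludes this for strong factors; for pervasive factors that case permits exact dating~\cite{DBH}.
\end{remark}

\begin{defn}[Retained signal]\label{def:Y}
Let $\Upsilon(R)=R(I+\kappa R)^{-1}$. Let $R_*$ be the largest positive semidefinite solution of
\[
R=\sum_jw_j\bigl[B_j-A_j(I+\Upsilon(R)A_j)^{-1}\bigr],
\]
and set $Y=\Upsilon(R_*)$. By Lemma~\ref{lem:fixed}, $R_*$ exists and is found by iterating the equation from $\sum_jw_jB_j$.
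\end{defn}

\begin{defn}[Limit experiment]\label{def:limit}
For $Y'\succeq0$, let $\Sigma_j(Y')$ be the covariance of $(g,Y'^{1/2}b+z)$ under~\eqref{eq:latent}, with $z\sim N(0,I_q)$ independent. Consider independent centered Gaussian vectors $(y_s)_{s\in\mathbb Z}$ with covariance $\Sigma_j(Y')$ for $s\le0$ and $\Sigma_{j+1}(Y')$ for $s\ge1$. Let $\mathsf Z(k)$ be the likelihood ratio of a break at $k$ against a break at $0$. For an integer $r\ge0$ put
\[
\hat k_r=\operatorname*{arg\,max}_{k\in\mathbb Z}\sum_{|i-k|\le r}\mathsf Z(i),\qquad\cR_{j,r}(Y')=\PP(|\hat k_r|>r).
\]
If $\Sigma_j(Y')=\Sigma_{j+1}(Y')$, put $\cR_{j,r}(Y')=1$ instead.
\end{defn}

We can now state the main result.

\begin{theorem}[Exact minimax risk]\label{thm:minimax}
For every $1\le j<K$ and $r\ge0$,
\[
\lim_{n\to\infty}\ \inf_{\tilde\tau}\ \sup_{\PP\in\cP_n}\PP\bigl(|\tilde\tau-\tau_j|>r\bigr)=\cR_{j,r}(Y),
\]
where the infimum runs over all, possibly randomized, estimators.
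\end{theorem}

\begin{defn}[Signal-to-noise ratio of a break]
Let $\cE_j\subset\R^q$ be the smallest subspace that contains $\ran(A_j-A_{j+1})$ and is invariant under $A_1,\dots,A_K$. Set $\SNR_j=\infty$ if $(\Omega_j,M_j)\ne(\Omega_{j+1},M_{j+1})$, or if some $\ran M_i$ is not orthogonal to $\cE_j$. Otherwise set
\[
\SNR_j=\Bigl\|\sum_iw_i\,A_i|_{\cE_j}\otimes A_i|_{\cE_j}\Bigr\| .
\]
\end{defn}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $1\le j<K$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\SNR_j>1$, then $\tau_j$ can be estimated with error $O_P(1)$, uniformly over $\cP_n$.
\item If $\SNR_j\le1$, then the minimax risk tends to $1$ for every $r$.
\item Let $\SNR_j<1$, and let $\cP_n^c$ be $\cP_n$ with the constraint on $\tau_j$ relaxed to $|\tau_j/n-\theta_j|\le c$. For every small $c>0$ there is $C$ such that, for all $\eta>0$ and all estimators,
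\[
\limsup_{n\to\infty}\ \inf_{\PP\in\cP_n^c}\PP\bigl(|\tilde\tau-\tau_j|\le\eta n\bigr)\le C\sqrt\eta .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Three examples]
Consider a single break at the fraction $\theta$.

\emph{A factor emerges.} Let $q_0=0$, $q=1$, $A_1=0$ and $A_2=a$. Then $\SNR=(1-\theta)a^2$. Above the threshold, the limit experiment is a scalar series whose variance jumps from $1$ to
\[
1+\frac{\SNR-1}{1+\kappa(1-\theta)a}.
\]
For $p\gg n$ the variance jumps from $1$ to $\SNR$.

\emph{A loading turns.} Let $q_0=0$, $q=2$, $\theta=1/2$, $A_1=auu^\top$ and $A_2=avv^\top$, for unit vectors with $u^\top v=\varrho\in(0,1)$. Then $\SNR=a^2(1+\varrho^2)/2$. For $\kappa>0$, the leading principal components see only those eigenvectors of $(A_1+A_2)/2$ whose eigenvalue exceeds $1$~\cite{BBP,BGN}. The variance along $u+v$ does not change, so they separate the regimes only if $a(1-\varrho)/2>1$. For $\varrho=0.9$ they need $a>20$, whereas $a>1.06$ suffices for a bounded dating error.

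\emph{A pervasive loading shifts.} Let $q_0=q=1$, $\Omega_j=1$, $A_j=0$ and $M_2-M_1=d$. Then $R_*=\theta(1-\theta)d^2$ and there is no threshold. The limit experiment is a regression on $g$ whose slope jumps by $d\sqrt{R_*/(1+\kappa R_*)}$.
\end{remark}

\subsection{Proof heuristic and the role of the matrix $Y$}

The date is decided by a bounded number of observations near the break. The other observations serve to learn the loadings. We give $\Lambda$ a Gaussian prior and reveal a little side information to break its symmetry. The posterior mean $\widehat H$ of $\Lambda$ then satisfies $\widehat H^\top\widehat H\approx Y$. The remainder $\Lambda-\widehat H$ is spread over so many directions that a few new observations cannot tell it from noise. This gives the lower bound.

For the upper bound we need $\widehat H$ without the side information. The posterior mean of the factors nearly solves a linear equation whose coefficients are observable, up to finitely many parameters. The approximate solutions of this equation fill only a small fraction of all dimensions. Inside such a subspace, principal components computed from fresh data are accurate again.

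\section{QML breakpoint estimation on an optimal signal space}\label{sec:qml}

The estimator tries a slowly growing list of guesses for the finitely many unknown parameters. A \emph{template} consists of integers $q_0\ge0$ and $q\ge1$, finitely many disjoint intervals $I_i\subset(0,1)$ with rational endpoints, rational symmetric $q\times q$ matrices $S_i$ and $B\succeq0$, and a rational $\eta>0$. We enumerate the templates by description length and put $m=\lfloor\log n\rfloor$.

\begin{defn}[Signal space]\label{def:space}
Let $\cB\subset\{1,\dots,n\}$ be an interval. For a given template put $T_i=\{t\notin\cB:t/n\in I_i\}$, $T=\bigcup_iT_i$ and $X=(x_t)_{t\in T}$. Let $T'$ contain the remaining indices outside $\cB$.
\begin{enumerate}[leftmargin=*]
\item Let $P$ project onto the leading $q_0$ eigenvectors of $X^\top X$. With $P^\perp=I-P$, set
\[
\hat\sigma^2=\frac{\Tr(P^\perp X^\top X)}{p\Tr P^\perp},\qquad\widehat W=\frac{P^\perp(\hat\sigma^{-2}X^\top X-pI)P^\perp}{\sqrt{np}}.
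\]
\item Let $\cS$ multiply each row in $T_i$ of a $T\times q$ matrix by $S_i$. Let $\mathcal M$ be the space of $\mu\in\R^{T\times q}$ whose columns agree on each $T_i$ with vectors in $\ran P$. For $(\mu,\phi)\in\mathcal M\times\R^{T\times q}$ put
\[
\beta=\mu+\cS\phi,\qquad\widehat\cL(\mu,\phi)=\phi-\cS\bigl[(\widehat W\beta-\beta B)(I+\kappa_nB)^{-1}\bigr].
\]
Let $\mathcal N$ be spanned by the eigenvectors of $\widehat\cL^*\widehat\cL$ with eigenvalue at most $\eta^2$. Let $\cK\subset\R^p$ be spanned by $\ran(XP)$ and the columns of $X\beta$ for $(\mu,\phi)\in\mathcal N$.
\item Keep the leading $m$ eigenvectors of $\sum_{t\in T'}P_\cK x_tx_t^\top P_\cK$ in $\cK$, or all of $\cK$ if $\dim\cK\le m$.
\end{enumerate}
The \emph{signal space} $\mathcal V_\cB$ is the span of everything kept for the first $m$ templates. Templates for which a step is undefined are skipped.
\end{defn}

Thus $\dim\mathcal V_\cB\le m^2$, and $\mathcal V_\cB$ does not depend on the observations in $\cB$. Learning a projection on separate observations is a familiar device; see for example~\cite{XXM}. Let $V$ hold an orthonormal basis of $\mathcal V_\cB$, and write
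\[
D=[D_0,D_1]=V^\top[\Lambda_0,\Lambda].
\]

\begin{proposition}[The signal space retains $Y$]\label{prop:space}
Assume \textup{(M1)--(M3)}. Let the factors be any sequence such that, in probability,
\begin{equation}\label{eq:lln}
\frac1n\sum_{t\le sn}\xi_t\xi_t^\top\longrightarrow\sum_j(s\wedge\theta_j-s\wedge\theta_{j-1})\Psi_j\qquad(0\le s\le1).
\end{equation}
Then whp $\|D_1\|\le C$ for all $\cB$ simultaneously. Moreover, for every deterministic sequence of intervals with $|\cB|=o(n)$ and all $L,\gamma>0$, whp
\[
D^\top D\succeq\diag(LI_{q_0},\,Y-\gamma I_q).
\]
\end{proposition}

\begin{defn}[QML breakpoint estimator]\label{def:est}
Let $\ell=\lfloor\sqrt n\rfloor$ and draw $\omega$ uniformly from $\{0,\dots,\ell-1\}$. The \emph{blocks} are the intervals $\cB=\{a+1,\dots,a+\ell\}\subset\{1,\dots,n\}$ with $a\equiv\omega\pmod\ell$. In each block put $y_t=V^\top x_t$, and let $\widehat\Sigma_{i,k}$ be the average of $y_ty_t^\top$ over $i<t\le k$. A split $k$ is \emph{admissible} if $\min\{k-a,a+\ell-k\}\ge\ell^{3/4}$. For such $k$ set
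\[
J_\cB(k)=(k-a)\log\det\widehat\Sigma_{a,k}+(a+\ell-k)\log\det\widehat\Sigma_{k,a+\ell}-\ell\log\det\widehat\Sigma_{a,a+\ell}.
\]
Each block with $\min_kJ_\cB(k)\le-\ell^{3/4}$ reports an admissible $k$ that maximizes $\sum_{|i-k|\le r}e^{-J_\cB(i)/2}$, the sum being over admissible $i$. The set of reported points is $\widehat{\mathcal T}_r$.
\end{defn}

For $r=0$ the reported point minimizes~\eqref{eq:qml} within its block, with $\varepsilon=0$. The procedure uses $O(\sqrt n\log n)$ eigendecompositions of polynomial size. The search over templates is a device for adaptation and is not tuned for small samples.

\begin{theorem}[QML is adaptively minimax]\label{thm:qml}
Fix $r\ge0$. Uniformly over $\cP_n$, whp only blocks that contain a breakpoint report a point. For every $j$,
\[
\limsup_{n\to\infty}\ \sup_{\PP\in\cP_n}\PP\bigl(\dist(\tau_j,\widehat{\mathcal T}_r)>r\bigr)\le\cR_{j,r}(Y).
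\]
If $\SNR_j>1$, then $\dist(\tau_j,\widehat{\mathcal T}_r)=O_P(1)$ uniformly over $\cP_n$.
\end{theorem}

Consistency above the threshold needs no stochastic model for the factors.

\begin{corollary}[Pathwise factors]\label{cor:path}
Let $K=2$ and $\SNR_1>1$, and assume \textup{(M1)--(M3)}. Suppose that $|I|^{-1}\sum_{t\in I}\xi_t\xi_t^\top\to\Psi_j$ in probability, uniformly over the intervals $I$ in regime $j$ with $|I|\ge n^{1/4}$. Then whp the minimizer of $J_\cB(k)$ over all blocks and admissible splits lies within $\sqrt n$ of $\tau_1$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Subsection~\ref{sec:aux} treats the matrix equation, the limit experiment and a Bayesian version of the model. Its last result, Proposition~\ref{prop:post}, drives both the upper and the lower bound. Subsection~\ref{sec:main} proves the main results. The estimator is scale invariant, so we take $\sigma=1$.

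\subsection{Auxiliary results}\label{sec:aux}

We use four known facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$~\cite{DS}.
\item Let $b$ have finite moments and let $Z=\sqrt h\,b+\Xi$, with $\Xi$ independent and standard Gaussian. Let $\mathbf V$ be the covariance of $b$ given $Z$ and other data, the pair of $b$ and these data being independent of $\Xi$. Then $\frac{d}{dh}\E\Tr\mathbf V=-\E\|\mathbf V\|_F^2$; see~\cite{EM}.
\item If $x\sim N(0,\Sigma)$ and $F$ is a smooth vector field, then~\cite[Proposition~1.3.1]{Nualart}
\[
\E\bigl(x^\top F-\Tr(\Sigma\nabla F)\bigr)^2\le\|\Sigma\|\,\E|F|^2+\|\Sigma\|^2\,\E\|\nabla F\|_F^2 .
\]
\item If $0\prec A,B\preceq CI$ and $0\le\lambda\le1$, then the Jensen-gap lemma of~\cite{GM} gives
\begin{multline*}
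\log\det((1-\lambda)A+\lambda B)-(1-\lambda)\log\det A-\lambda\log\det B\\
\ge\lambda(1-\lambda)\|A-B\|_F^2/(2C^2).
\end{multline*}
\end{enumerate}

For $h\ge0$ and weights $v\in(0,1]^K$ define $B_v=\sum_jv_jB_j$ and
\[
\Phi_{h,v}(R)=\sum_jv_j\bigl[M_j\Omega_jM_j^\top+\psi_j(hI+\Upsilon(R))\bigr],
\]
where, with $\varphi(x)=x/(1+x)$,
\[
\psi_j(Y')=A_j-A_j(I+Y'A_j)^{-1}=A_j^{1/2}\varphi(A_j^{1/2}Y'A_j^{1/2})A_j^{1/2}.
\]
The equation in Definition~\ref{def:Y} is $R=\Phi_{0,w}(R)$.

\begin{lem}[The matrix equation]\label{lem:fixed}
The map $\Phi_{h,v}$ has a largest fixed point $R_{h,v}\succeq0$, which dominates every $R\succeq0$ with $R\preceq\Phi_{h,v}(R)$. For $h>0$ it is the only positive semidefinite fixed point. Moreover, $Y_{h,v}:=\Upsilon(R_{h,v})\to Y$ as $(h,v)\to(0,w)$.
\end{lem}

\begin{proof}
The map is continuous and order preserving, with values between $0$ and $B_v$. Its iterates from $B_v$ decrease to a fixed point, which has the stated domination property.

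Let $R\succeq0$ and $0<s<1$. We have $hI+\Upsilon(sR)\succeq s(hI+\Upsilon(R))$, and $\varphi(sx)>s\varphi(x)$ for $x>0$. Since spectra are finite, there is $c>0$, depending on $R$, $s$ and $h$, with
\begin{equation}\label{eq:sub}
\Phi_{h,v}(sR)\succeq(1+c)\,s\,\Phi_{h,v}(R).
\end{equation}
If $h>0$, then $\Phi_{h,v}(0)\succ0$, so every fixed point $R$ is positive definite. Let $s\in(0,1]$ be maximal with $sR_{h,v}\preceq R$. If $s<1$, then~\eqref{eq:sub} gives $R\succeq(1+c)sR_{h,v}$, a contradiction. This proves uniqueness.

As $(h,v)\to(0,w)$, every limit point of $R_{h,v}$ is fixed by $\Phi_{0,w}$ and hence is at most $R_*$. For $s<1$,~\eqref{eq:sub} gives $\Phi_{h,v}(sR_*)\succeq sR_*$ as soon as all $v_j\ge w_j/(1+c)$. Then $R_{h,v}\succeq sR_*$, and the convergence follows.
\end{proof}

\begin{lem}[Visible breaks]\label{lem:visible}
We have $\Sigma_j(Y)\ne\Sigma_{j+1}(Y)$ if and only if $\SNR_j>1$.
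\end{lem}

\begin{proof}
Let $\mathcal F=\ran R_*=\ran Y$. Taking ranges in the matrix equation gives $\mathcal F=\sum_i(\ran M_i+A_i\mathcal F)$. So $\mathcal F$ contains each $\ran M_i$, and both $\mathcal F$ and $\mathcal F^\perp$ are invariant under each $A_i$. Given $g$, the vector $Y^{1/2}b+z$ has mean $Y^{1/2}M_ig$ and covariance $I+Y^{1/2}A_iY^{1/2}$. Hence a change in $(\Omega_i,M_i)$ always changes $\Sigma_i(Y)$. If there is no such change, then
\[
\Sigma_j(Y)=\Sigma_{j+1}(Y)\iff\ran(A_j-A_{j+1})\subset\mathcal F^\perp\iff\cE_j\subset\mathcal F^\perp .
\]
This settles the case $\SNR_j=\infty$.

In the remaining case the iteration for $R_*$ is block diagonal with respect to $\cE_j\oplus\cE_j^\perp$. We may therefore assume $\cE_j=\R^q$ and all $M_i=0$. We must show that $R_*\ne0$ if and only if $\rho>1$, where $\rho$ is the norm of the positive semidefinite operator $\mathcal T(R)=\sum_iw_iA_iRA_i$.

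If $R_*\ne0$, then $\mathcal T(R_*/2)\succeq\Phi_{0,w}(R_*/2)\succeq(1+c)R_*/2$. Pairing with $R_*$ gives $\rho>1$. Conversely, for any square matrix $R$ the singular value decomposition and $2xy\le x^2+y^2$ give
\[
2\langle R,\mathcal TR\rangle\le\langle R_1,\mathcal TR_1\rangle+\langle R_2,\mathcal TR_2\rangle,\qquad R_1=(RR^\top)^{1/2},\ R_2=(R^\top R)^{1/2}.
\]
Hence $\mathcal TR=\rho R$ for some nonzero $R\succeq0$. As $s\downarrow0$ we have $\Phi_{0,w}(sR)\succeq(1-O(s))\rho sR$. If $\rho>1$, Lemma~\ref{lem:fixed} gives $R_*\succeq sR$ for small $s$.
\end{proof}

\begin{lem}[The limit experiment]\label{lem:limit}
Let $\cR^N_{j,r}(Y')$ be the Bayes probability of an error larger than $r$ when $N$ observations switch from $\Sigma_j(Y')$ to $\Sigma_{j+1}(Y')$ at a uniform point of $\{1,\dots,N\}$. Then $\cR^N_{j,r}$ is continuous, and $\cR^N_{j,r}\to\cR_{j,r}$ pointwise. If the two covariances differ, then $\hat k_r$ is almost surely unique. If $Y'\succeq Y$, then the experiment for $Y$ is a randomization of that for $Y'$, and $\cR_{j,r}(Y')\le\cR_{j,r}(Y)$.
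\end{lem}

\begin{proof}
The covariances are nonsingular, so the laws are continuous in $Y'$ in total variation. If the covariances agree, then $\cR^N_{j,r}\ge1-(2r+1)/N$. Otherwise $\log\mathsf Z$ is a two-sided random walk with negative drift and atomless increments, so the maximum defining $\hat k_r$ is attained. The difference of two distinct window sums contains an outermost increment in exactly one term, so ties have probability zero. The Bayes rule maximizes the same window sums, truncated to the sample. It agrees with $\hat k_r$ with probability tending to one as the distance of the break from both ends grows. This proves the convergence.

Finally, write $Y^{1/2}=FY'^{1/2}$ with $\|F\|\le1$. Applying $F$ to $Y'^{1/2}b+z$ and adding independent $N(0,I-FF^\top)$ noise yields the experiment for $Y$. So the Bayes risks are ordered, and so are their limits.
\end{proof}

We now introduce the \emph{Bayesian model}. Let $T$ be a disjoint union of sets $T_j$ with $|T_j|/n\to v_j>0$. Draw the rows $(g_t,f_t,b_t)$, $t\in T_j$, independently from~\eqref{eq:latent}. Thus $b=\mu+\cA f$, where on $T_j$ the rows of $\mu$ are $M_jg_t$ and $\cA$ multiplies rows by $A_j^{1/2}$. With independent standard Gaussian matrices $G,E,\Xi$, put
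\[
\Gamma=(np)^{-1/4}G\in\R^{p\times q},\qquad X=\Gamma b^\top+E,\qquad Z=\sqrt{h_n}\,b+\Xi .
\]
The data are $\mathcal D=(g,X,Z)$. Using side information such as $Z$ to decorrelate a posterior is standard~\cite{Barbier,EM}. Let $\hat f$ and $\hat b$ be the posterior means, and let $\mathbf V$ be the posterior covariance of $b$. Set
\begin{gather*}
W=\frac{X^\top X-pI}{\sqrt{np}},\qquad\Theta=(I+\kappa_nb^\top b/n)^{-1},\qquad\Theta_v=(I+\kappa B_v)^{-1},\\
\cW\beta=(W\beta-\beta B_v)\Theta_v,\qquad\widehat H=X\hat b\,\Theta_v/\sqrt{np}.
\end{gather*}
The operator $\cW$ on $\R^{T\times q}$ is symmetric. Gaussian regression on each row of $X$ gives
\begin{equation}\label{eq:Gamma}
\Gamma=Xb\,\Theta/\sqrt{np}+(np)^{-1/4}\widetilde G\,\Theta^{1/2},
\end{equation}
where $\widetilde G$ is standard Gaussian and independent of $(b,\mathcal D)$.

\begin{proposition}[The posterior]\label{prop:post}
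For every $h>0$ there is a sequence $h_n\to h$ such that, in probability,
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\|\mathbf V\|=o(n)$;
\item $\hat f=\cA\bigl[\cW\hat b+\sqrt h\,\Xi+h(b-\hat b)\bigr]+o(\sqrt n)$;
\item $\widehat H^\top\widehat H\to Y_{h,v}$ and $\Gamma^\top\widehat H\to Y_{h,v}$;
\item $g^\top\hat b/n\to\sum_jv_j\Omega_jM_j^\top$ and $g^\top\cW\hat b/n\to0$.
\end{enumerate}
In addition, with $C$ independent of $\eta$ and $v$,
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,start=5]
\item for each $\eta\in(0,1/2]$, whp $\|W\|\le C$ and the operator $\cL=\mathrm{Id}-\cA\cW\cA$ has at most $C\eta n$ eigenvalues in $[-\eta,\eta]$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof $O(\cdot)$ and $o(\cdot)$ refer to all $L^k$ norms, and $\approx$ is equality up to $o(1)$. A quantity that is $O(1)$ and tends to zero in probability is $o(1)$. Let $b'$ be a fresh draw from the posterior, let $\Theta'$ be the corresponding matrix, and let $\E'$ average over $b'$. The pairs $(b',\mathcal D)$ and $(b,\mathcal D)$ have the same law. Estimates for $b$ therefore hold for $b'$, and by Jensen's inequality they survive $\E'$.

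Given $b$, the rows $x^i$ of $X$ are independent $N(0,\Sigma)$ vectors, where
\[
\Sigma=I+\kappa_nbb^\top/n,\qquad\Sigma^{-1}=I-\kappa_nb\,\Theta b^\top/n .
\]
We have $X^\top X=p(I+\kappa_nW)$ and $W-bb^\top/n=(X^\top X-p\Sigma)/\sqrt{np}$. By (T1), $\|W\|=O(1)$, and $\|W\|\le C$ whp. Applying (T1) to the $q$ directions of $b$ gives
\begin{equation}\label{eq:small}
b^\top(W-bb^\top/n)b=O(\sqrt n).
\end{equation}
Also $b^\top b/n\approx B_v$ and $\Theta\approx\Theta_v$.

\smallskip\noindent\emph{Argument for (a).}
By (T2), the integral of $\E\|\mathbf V\|_F^2$ over all strengths of side information is at most $\E\|b\|_F^2\le Cn$. So some $h_n\in[h,h+n^{-1/2}]$ has $\E\|\mathbf V\|_F^2\le Cn^{3/2}$, which gives (a). Conditional second moments now show that
\begin{equation}\label{eq:decor}
u^\top(b'-\hat b)/n\approx0
\end{equation}
whenever $u=O(\sqrt n)$ is conditionally independent of $b'$ given $\mathcal D$. The same holds with $b$ in place of $b'$ if $u$ is a function of $\mathcal D$. In particular, $b^\top\hat b/n\approx Q:=\hat b^\top\hat b/n$.

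\smallskip\noindent\emph{Argument for (b).}
The gradient in $b$ of the log-likelihood $-\frac p2\log\det\Sigma-\frac12\Tr(\Sigma^{-1}X^\top X)$ is
\[
\frac{\kappa_n}n\Sigma^{-1}(X^\top X-p\Sigma)\Sigma^{-1}b=\Sigma^{-1}(W-bb^\top/n)b\,\Theta=\cW b+o(\sqrt n),
\]
where~\eqref{eq:small} removes the factor $\Sigma^{-1}$. Hence the gradient of the log posterior density of $f$ is
\[
-f+\cA\bigl[\cW b+\sqrt{h_n}Z-h_nb\bigr]+o(\sqrt n).
\]
The posterior mean of this gradient is zero. Inserting $Z=\sqrt{h_n}\,b+\Xi$ gives (b).

\smallskip\noindent\emph{A second identity.}
Let $u=O(\sqrt n)$ be a function of $(g,f)$ with a bounded number of columns. We claim that
\begin{equation}\label{eq:loop}
u^\top\cW\hat b/n\approx\bigl(u^\top(b-\hat b)/n\bigr)\Upsilon(Q).
\end{equation}
We may assume that $u$ is a vector. Let $\hat b_k$ be a column of $\hat b$. Condition on $(g,f,Z)$ and apply (T3) to the Gaussian vector $(x^i)_{i\le p}$ and the field $F_i=(u^\top x^i)\hat b_k$. Differentiating the posterior gives
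\[
\frac{\partial\hat b_k}{\partial x^i}=\frac{\kappa_n}n\,\E'\bigl[(b'_k-\hat b_k)(b'\Theta'b'^\top x^i)^\top\bigr].
\]
So the random variable in (T3) equals
\begin{equation}\label{eq:div}
u^\top(X^\top X-p\Sigma)\hat b_k-\frac{\kappa_n}n\,\E'\bigl[u^\top X^\top Xb'\Theta'b'^\top\Sigma(b'_k-\hat b_k)\bigr].
\end{equation}
For any scalar $\zeta$ we have $|\E'[(b'_k-\hat b_k)\zeta]|^2\le\|\mathbf V\|\,\E'\zeta^2$. Therefore
\[
\|\nabla\hat b_k\|_F^2\le\|\mathbf V\|\,\E'\|\kappa_nXb'\Theta'b'^\top/n\|_F^2=o(n)\,O(\kappa_n^2p)=o(n^2).
\]
It follows that $|F|^2=O(pn^2)$ and
\[
\|\nabla F\|_F^2\le2p|u|^2|\hat b_k|^2+2|Xu|^2\|\nabla\hat b_k\|_F^2=o(pn^3).
\]
By (T3), the expression~\eqref{eq:div} divided by $n\sqrt{np}$ tends to zero. Collecting the columns,
\[
\frac{u^\top(W-bb^\top/n)\hat b}n\approx\E'\Bigl[\frac{u^\top(I+\kappa_nW)b'}n\,\Theta'\,\frac{b'^\top\Sigma(b'-\hat b)}n\Bigr].
\]
By~\eqref{eq:decor}, the last factor is $\approx B_v-Q$, and $b'$ may be replaced by $\hat b$ in the first. With $\alpha=u^\top b/n$, $\hat\alpha=u^\top\hat b/n$ and $\nu=u^\top W\hat b/n$, this reads
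\[
\nu-\alpha Q\approx(\hat\alpha+\kappa\nu)\Theta_v(B_v-Q).
\]
Since $I-\kappa\Theta_v(B_v-Q)=\Theta_v(I+\kappa Q)$, we obtain $(\nu-\hat\alpha B_v)\Theta_v(I+\kappa Q)\approx(\alpha-\hat\alpha)Q$. This is~\eqref{eq:loop}.

\smallskip\noindent\emph{Argument for (c) and (d).}
Let $u_j$ be $b$ with the rows outside $T_j$ set to zero, and put $\chi_j=u_j^\top(b-\hat b)/n$. Multiply $\hat b=\mu+\cA\hat f$ by $u_j^\top/n$, and use (b),~\eqref{eq:loop} and $u_j^\top\Xi/n\approx0$. This gives
\[
v_jB_j-\chi_j\approx v_jM_j\Omega_jM_j^\top+\chi_j(hI+\Upsilon(Q))A_j .
\]
Hence $\chi_j\approx v_jA_j(I+(hI+\Upsilon(Q))A_j)^{-1}$. Since $\sum_j\chi_j\approx B_v-Q$, we get $Q\approx\Phi_{h,v}(Q)$. The matrix $Q$ is positive semidefinite and tight, so Lemma~\ref{lem:fixed} yields $Q\approx R_{h,v}$.

Next, $(I+\kappa W)\hat b\,\Theta_v=\hat b+\kappa\cW\hat b$. By~\eqref{eq:decor},~\eqref{eq:Gamma} and~\eqref{eq:loop} with $u=b$,
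\begin{align*}
\widehat H^\top\widehat H\approx\Gamma^\top\widehat H&\approx\Theta_v\,b^\top(\hat b+\kappa\cW\hat b)/n\\
&\approx\Theta_v\bigl(Q+\kappa(B_v-Q)\Upsilon(Q)\bigr)=\Upsilon(Q).
\end{align*}
This is (c). Since $g$ is part of $\mathcal D$, we have $g^\top(b-\hat b)/n\approx0$. Now (d) follows from the law of large numbers and~\eqref{eq:loop} with $u=g$.

\smallskip\noindent\emph{Argument for (e).}
The operator $\cL$ does not involve $Z$, so we are free to take $h=\eta$. Let $\Pi$ be its spectral projection for $[-\eta,\eta]$. By (b),
\[
\cL\hat f=\cA\cW\mu+\sqrt\eta\,\cA\Xi+\eta\,\cA(b-\hat b)+o(\sqrt n).
\]
Whp $\hat f$ and $b-\hat b$ have norm at most $C\sqrt n$. Applying $\Pi$ therefore gives
\[
\|\Pi\cA\cW\mu+\sqrt\eta\,\Pi\cA\Xi\|_F^2\le C\eta^2n .
\]
The noise $\Xi$ is independent of $(\Pi,\cW\mu)$. Conditionally on this pair, the left side has mean at least $\eta\Tr(\Pi\cA^2\Pi)$ and variance $O(n)$. So $\Tr(\Pi\cA^2\Pi)\le C\eta n$ whp. Each unit eigenvector $\phi\in\ran\Pi$ satisfies $1/2\le\langle\cA\phi,\cW\cA\phi\rangle\le C\|\cA\phi\|_F^2$. Hence $\operatorname{rank}\Pi\le C\eta n$.
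\end{proof}

\subsection{Proof of the main results}\label{sec:main}

\subsubsection{Proof of Proposition~\ref{prop:space}}

Every $\mathcal V_\cB$ lies in the range of the full data matrix $X_{\rm all}$. If $\kappa>0$, then $\|D_1\|\le\|\Lambda\|\le C$. If $\kappa=0$, then (T1), applied to the noise orthogonal to the loadings, gives $X_{\rm all}^\top X_{\rm all}\succeq(p/2)I$ whp. So $\|D_1\|^2\le2\|\Lambda^\top X_{\rm all}\|^2/p\le C$ whp. This proves the first claim.

For the second claim it suffices to find one good template, since each template is eventually among the first $m$. Fix $\epsilon\in(0,1/2)$ and a rational $\eta$ much smaller than $\epsilon$. Use the true $q_0$ and $q$. Choose $I_j$ with closure in $(\theta_{j-1},\theta_j)$ and length $v_j$, and choose $S_j$ and $B$, such that
\[
|v_j-(1-\epsilon)w_j|\le\eta^2,\qquad\|S_j-A_j^{1/2}\|\le\eta^2,\qquad\|B-B_v\|\le\eta^2 .
\]
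By Assumption~\ref{ass}, $\sum_jv_j\Omega_jM_j^\top=O(\eta^2)$. The convergence in~\eqref{eq:lln} is uniform in $s$ by monotonicity, so deleting $\cB$ changes no limiting second moment. Below, $O(\cdot)$ denotes a bound that holds whp with a constant independent of $\epsilon$, $\eta$ and $L$, and $o(\cdot)$ is meant in probability.

\smallskip\noindent\emph{Coupling with the Bayesian model.}
The space $\cK$ is equivariant under rotations of $\R^p$. It does not change if the columns of $X$ within one $T_j$ are mixed by an orthogonal matrix. By the first property, we may assume that $\Lambda_0$ is supported on the first $q_0$ coordinates and that $\Lambda=\kappa_n^{-1/2}G(G^\top G)^{-1/2}$ on the others. By the second, we may assume that the factors on $T$ are within $o(\sqrt n)$ of factors $(g^\circ,b^\circ)$ drawn from~\eqref{eq:latent}. Indeed, their Gram matrices on $T_j$ differ by $o(n)$, and the polar decomposition gives an aligning rotation that is independent of the noise.

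The last $p-q_0$ rows of $X$ form $X_1=\Lambda b^\top+E$. Let $X^\circ=\Gamma b^{\circ\top}+E$ be the Bayesian model in this dimension, with $h=\eta^4$. Write $W^\circ$ for its matrix $W$; the symbols $\hat f,\hat b,\widehat H,\cW,\cL$ also refer to it. Since $\Gamma=\Lambda(I+o(1))$, we have $X_1-X^\circ=\Lambda\Delta^\top$ with $\Delta=o(\sqrt n)$. Also $\|\Lambda\|^2=\kappa_n^{-1}$ and $\Lambda^\top X^\circ=O(\sqrt p)$. Therefore
\begin{equation}\label{eq:couple}
W_1:=\frac{X_1^\top X_1-pI}{\sqrt{np}}=W^\circ+o(1),\qquad\Lambda^\top X=\Gamma^\top X^\circ+o(\sqrt p).
\end{equation}

\smallskip\noindent\emph{Removing the strong factors.}
View $\Lambda_0$ as an invertible $q_0\times q_0$ matrix. Since $\Lambda_0^{-1}\to0$, the first $q_0$ rows of $X$ equal $\Lambda_0\tilde g^\top$ with $\tilde g=g^\circ+o(\sqrt n)$. Thus
\[
W:=\frac{X^\top X-pI}{\sqrt{np}}=W_0+W_1,\qquad W_0=\frac{\tilde g\Lambda_0^\top\Lambda_0\tilde g^\top}{\sqrt{np}},\qquad\frac{\Lambda_0^\top X}{\sqrt{np}}=\tilde g^+W_0 .
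\]
Here $\tilde g^+=O(n^{-1/2})$, and the $q_0$ nonzero eigenvalues of $W_0$ are at least $c/\delta_n$. Weyl's inequalities give $(WP)^+=o(1)$ and $\|WP^\perp\|\le\|W_1\|$. Hence $W_0P^\perp=O(1)$. It follows that
\[
W_0^+W_0P^\perp=o(1),\qquad P^\perp W_0P^\perp=(W_0P^\perp)^\top W_0^+(W_0P^\perp)=o(1).
\]
So $P$ is within $o(1)$ of the projection onto $\ran g^\circ$, and $P^\perp WP^\perp=P^\perp W^\circ P^\perp+o(1)$. The trace of $W^\circ$ has bounded mean and variance. Therefore $\hat\sigma^2=1+\kappa_n\Tr(P^\perp W)/\Tr P^\perp=1+o(\kappa_n)$, and
\begin{equation}\label{eq:What}
\widehat W=P^\perp W^\circ P^\perp+o(1).
\end{equation}
By Proposition~\ref{prop:post}(d), both $P\hat b$ and $PW^\circ\hat b$ are $O(\eta^2\sqrt n)$. Consequently $\widehat W\hat b=W^\circ\hat b+O(\eta^2\sqrt n)$.

\smallskip\noindent\emph{The approximate kernel.}
Let $\tilde\mu\in\mathcal M$ have rows $M_j(Pg^\circ)_t$ on $T_j$. Then $\tilde\mu+\cS\hat f=\hat b+O(\eta^2\sqrt n)$. Since $\sqrt h=\eta^2$, Proposition~\ref{prop:post}(b) gives $\widehat\cL(\tilde\mu,\hat f)=O(\eta^2\sqrt n)$. Projecting $(\tilde\mu,\hat f)$ onto $\mathcal N$ therefore moves it by $O(\eta\sqrt n)$. We obtain a matrix $\beta$ with
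\[
\ran(X\beta)\subset\cK,\qquad P^\perp\beta=\hat b+O(\eta\sqrt n).
\]
By~\eqref{eq:What}, the operator $\widehat\cL(0,\cdot)-\cL$ is the sum of a term of norm $O(\eta^2)$ and a term of bounded rank. Also $\dim\mathcal M$ is bounded. So on a subspace of $\mathcal N$ of bounded codimension we have $\mu=0$ and $\|\cL\phi\|_F\le2\eta\|\phi\|_F$. The min-max principle and Proposition~\ref{prop:post}(e) give $\dim\cK=O(\eta n)$.

\smallskip\noindent\emph{The signal retained by $\cK$.}
The matrices
\[
H=XP^\perp\beta\,\Theta_v/\sqrt{np},\qquad H_0=X(WP)^+\tilde g/\sqrt{np}
\]
have their columns in $\cK$. Recall that $X^\top X=p(I+\kappa_nW)$. The preceding steps and Proposition~\ref{prop:post}(c) give
\[
H^\top H=Y_{h,v}+O(\eta),\qquad\Lambda^\top H=Y_{h,v}+O(\eta),
\]
and $\Lambda_0^\top H=\tilde g^+W_0P^\perp\beta\,\Theta_v=O(1)$. From $(WP)^+=o(1)$ we get $H_0=o(1)$, $\Lambda^\top H_0=o(1)$ and
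\[
\Lambda_0^\top H_0=\tilde g^+(W-W_1)(WP)^+\tilde g=I+o(1).
\]
Put $\mathbf\Lambda=[\Lambda_0,\Lambda]$ and $\mathbf H=[L'H_0,H]$ for a constant $L'$. Expanding $(P_\cK\mathbf\Lambda-\mathbf H)^\top(P_\cK\mathbf\Lambda-\mathbf H)\succeq0$ yields
\[
\mathbf\Lambda^\top P_\cK\mathbf\Lambda\succeq\mathbf\Lambda^\top\mathbf H+\mathbf H^\top\mathbf\Lambda-\mathbf H^\top\mathbf H=\begin{pmatrix}2L'I+o(1)&O(1)\\O(1)&Y_{h,v}+O(\eta)\end{pmatrix}.
\]
The off-diagonal bound does not depend on $L'$. With $L'=L+C/\eta$, we conclude that whp
\begin{equation}\label{eq:K}
\mathbf\Lambda^\top P_\cK\mathbf\Lambda\succeq\diag\bigl((L+1)I,\,Y_{h,v}-C\eta I\bigr).
\end{equation}

\smallskip\noindent\emph{Principal components inside $\cK$.}
The set $T'$ has at least $\epsilon n/2$ elements. The second moment $\widehat\Psi$ of the factors on $T'$ equals $\sum_jw_j\Psi_j+O(\eta^2/\epsilon)$, so $\widehat\Psi\succeq cI$. The noise on $T'$ is independent of $\cK$ and of the factors. Put $\zeta=\sqrt{\eta/\epsilon}$. By (T1) and the bound on $\dim\cK$, uniformly over unit vectors $u\in\cK$,
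\[
\frac1{|T'|}\sum_{t\in T'}(u^\top x_t)^2=1+u^\top\mathbf\Lambda\widehat\Psi\mathbf\Lambda^\top u+O(\zeta)\bigl(1+|\mathbf\Lambda^\top u|^2\bigr).
\]
Restricting to $\mathbf\Lambda^\top u=0$ shows that all but $q_0+q$ eigenvalues of this form are at most $1+C\zeta$. Hence $|\mathbf\Lambda^\top u|^2\le C\zeta$ for every unit $u\in\cK$ orthogonal to the leading $m$ eigenvectors. This gives $D^\top D\succeq\mathbf\Lambda^\top P_\cK\mathbf\Lambda-C\zeta I$. Choose $\epsilon$ and then $\eta$ small. The claim follows from~\eqref{eq:K} and Lemma~\ref{lem:fixed}. \qed

\subsubsection{Proof of Theorem~\ref{thm:qml} and Corollary~\ref{cor:path}}

We argue along an arbitrary sequence of laws in $\cP_n$, which gives uniformity. The symbol $\lambda_n$ stands for a fixed power of $\log n$ that may change between occurrences.

\smallskip\noindent\emph{Concentration of the objective.}
Condition on $\omega$ and on the observations outside a block $\cB$. Inside the block, $y_t=D\xi_t+z_t$ with independent standard Gaussian $z_t$. The function $J_\cB$ is invariant under invertible linear maps, so we replace $y_t$ by $(I+DD^\top)^{-1/2}y_t$. If $\|D_1\|\le C$, the new covariances $\Sigma_t$ lie between $cI$ and $CI$. For the lower bound, note that $\Omega_j\succ0$ implies, for unit vectors $u$,
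\[
1+\operatorname{Var}(u^\top D\xi_t)\ge\max\{1,\,c|D_0^\top u|^2-C\}.
\]
The dimension is at most $m^2$. Bernstein's inequality for each entry and a union bound show that whp, for all blocks and all intervals $I\subset\cB$, the trace norm of $\sum_{t\in I}(y_ty_t^\top-\Sigma_t)$ is at most $\lambda_n\sqrt{|I|}$. In particular $|y_t|^2\le\lambda_n$. Let $\bar J_\cB$ be $J_\cB$ with $\Sigma_t$ in place of $y_ty_t^\top$. On matrices bounded below, $\log\det$ is Lipschitz in trace norm. Hence, for all admissible $k$,
\begin{equation}\label{eq:conc}
|J_\cB(k)-\bar J_\cB(k)|\le\lambda_n\sqrt\ell .
\end{equation}
A block without a break has $\bar J_\cB=0$ and thus reports nothing. This proves the first claim.

\smallskip\noindent\emph{The block that contains the break.}
By Lemma~\ref{lem:visible} we may assume $\SNR_j>1$, since otherwise $\cR_{j,r}(Y)=1$. Write $\tau=\tau_j$ and fix $\delta>0$. With probability at least $1-2\delta-o(1)$, the block containing $\tau$ has $\delta\ell\le\tau-a\le(1-\delta)\ell$. By Proposition~\ref{prop:space}, there are $L_n\to\infty$ and $\gamma_n\to0$ such that whp
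\[
\|D_1\|\le C,\qquad D^\top D\succeq\diag(L_nI,Y-\gamma_nI).
\]
It suffices to bound the conditional error probability along deterministic sequences $(a,D)$ with these properties.

Let $Y_n$ be the Schur complement of $D_0^\top D_0$ in $D^\top D$. Then $Y-\gamma_nI\preceq Y_n\preceq CI$, so we may pass to a subsequence with $Y_n\to Y'\succeq Y$. The law of the likelihood ratio between the two regimes depends on $D$ only through $D^\top D$. Put $F=(D_0^\top D_0)^{1/2}$. A block Cholesky factorization shows that this law is the same as for the observations
\[
\bigl(g_t+F^{-1}(F^{-1}D_0^\top D_1b_t+z_t'),\ Y_n^{1/2}b_t+z_t''\bigr)
\]
with standard Gaussian $(z_t',z_t'')$. Here $F^{-1}\to0$ and $\|F^{-1}D_0^\top D_1\|\le C$. So their covariances tend to $\Sigma_j(Y')$ and $\Sigma_{j+1}(Y')$, which differ by Lemmas~\ref{lem:visible} and~\ref{lem:limit}.

Let $\mathsf Z_n(k)$ be the likelihood ratio of a break at $\tau+k$ against one at $\tau$, with the true covariances $\Sigma_\pm$ of $y_t$. Let $\mathsf Z$ be the process of Definition~\ref{def:limit} for $Y'$. We build both from the same standard Gaussian vectors. The strong law of large numbers then gives
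\begin{equation}\label{eq:Zn}
\log\mathsf Z_n(k)=\log\mathsf Z(k)+o(1)|k|\qquad\text{uniformly in }k.
\end{equation}
The Kullback--Leibler divergence between the regimes is bounded below and is at most $C\|\Sigma_+-\Sigma_-\|_F^2$. Hence $\|\Sigma_+-\Sigma_-\|_F\ge c$.

\smallskip\noindent\emph{Convergence of the reported point.}
For $k>\tau$, the difference $\bar J_\cB(k)-\bar J_\cB(\tau)$ is $k-a$ times the Jensen gap in (T4) with $\lambda=(k-\tau)/(k-a)$. The case $k<\tau$ is symmetric. So, with $c$ depending on $\delta$,
\begin{equation}\label{eq:cusp}
\bar J_\cB(k)-\bar J_\cB(\tau)\ge c|k-\tau|\qquad(a\le k\le a+\ell).
\end{equation}
Since $\bar J_\cB(a)=0$, we get $\bar J_\cB(\tau)\le-c\ell$, and whp the block reports a point. By~\eqref{eq:conc} and~\eqref{eq:cusp}, $J_\cB(k)-J_\cB(\tau)\ge c|k-\tau|/2$ when $|k-\tau|\ge\ell^{3/4}$.

Now let $|k-\tau|\le\ell^{3/4}$. Up to an additive constant, $J_\cB(k)$ is the minimum over pairs of covariances $\mathbf S$ of $\mathcal J(k,\mathbf S)$, minus twice the Gaussian log-likelihood with a break at $k$. The minimizer is $\mathbf S_k=(\widehat\Sigma_{a,k},\widehat\Sigma_{k,a+\ell})$, and it lies within $\lambda_n\ell^{-1/4}$ of $(\Sigma_-,\Sigma_+)$ in trace norm. By minimality,
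\[
\mathcal J(k,\mathbf S_k)-\mathcal J(\tau,\mathbf S_k)\le J_\cB(k)-J_\cB(\tau)\le\mathcal J(k,\mathbf S_\tau)-\mathcal J(\tau,\mathbf S_\tau).
\]
Both bounds are sums of $|k-\tau|$ terms. Each term is within $\lambda_n\ell^{-1/4}$ of its value at $(\Sigma_-,\Sigma_+)$. Therefore
\[
J_\cB(k)-J_\cB(\tau)=-2\log\mathsf Z_n(k-\tau)+o(1)|k-\tau| .
\]
Together with~\eqref{eq:Zn} and the negative drift of $\log\mathsf Z$, this shows that the sequence $k\mapsto e^{-(J_\cB(\tau+k)-J_\cB(\tau))/2}$, extended by zero, converges in law to $\mathsf Z$ in $\ell^1(\mathbb Z)$. Since $\hat k_r$ is unique, the reported point minus $\tau$ converges in law to $\hat k_r$. The conditional error probability thus tends to $\cR_{j,r}(Y')\le\cR_{j,r}(Y)$. Every subsequence has such a further subsequence, so the errors are also tight. Letting $\delta\downarrow0$ proves the theorem.

\smallskip\noindent\emph{Argument for the corollary.}
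Its hypothesis implies~\eqref{eq:lln}, so Proposition~\ref{prop:space} applies. Define $\Sigma_t$ and $\bar J_\cB$ using $\Psi_1$ and $\Psi_2$, and condition also on the factors. On segments of length at least $\ell^{3/4}$, the second moment of the factors is uniformly within $o(1)$ of the corresponding mixture of $\Psi_1$ and $\Psi_2$. Here a piece shorter than $n^{1/4}$ contributes only $O(n^{1/4})$ to the sum. This error has bounded rank. The noise and cross terms add at most $\lambda_n\ell^{-3/8}$ in trace norm. So $J_\cB=\bar J_\cB+o(\ell)$ uniformly. As before, $\bar J_\cB(\tau)\le-c\ell$ in the block containing $\tau$, and $\bar J_\cB=0$ in all others. The minimizer therefore lies in that block. \qed

\subsubsection{Proof of Theorem~\ref{thm:minimax}}

For the upper bound, take the element of $\widehat{\mathcal T}_r$ nearest to $\theta_jn$ and apply Theorem~\ref{thm:qml}.

For the lower bound, fix $N$ and $h>0$, and use the following prior. Let $\tau_i=\lfloor\theta_in\rfloor$ for $i\ne j$. Let $\tau_j$ be uniform on $\cB=\lfloor\theta_jn\rfloor+\{1,\dots,N\}$. Draw the factors from~\eqref{eq:latent}. Fix $\Lambda_0$ on the first $q_0$ coordinates, and use the Gaussian loadings $\Gamma$ on the others. We have $\Gamma=\Lambda(I+O_P(p^{-1/2}))$ with $\Lambda$ as in (M2), and the second factor can be absorbed into $\Psi_{i,n}$. Since $\delta_n\sqrt p\to\infty$, the prior lies in $\cP_n$ whp. It suffices to bound its Bayes risk from below.

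We reveal all $g_t$. The first $q_0$ coordinates then reduce to independent noise, so we drop them and write $p$ for $p-q_0$. On the complement $T$ of $\cB$ we also reveal $Z$, and obtain the Bayesian model with $v=w$. The breakpoint and the factors in $\cB$ are independent of $(\Gamma,\mathcal D)$. Let $\beta\in\R^{N\times q}$ be a fixed value of $(b_t)_{t\in\cB}$. We claim that the conditional laws of
\[
\Gamma\beta^\top+E_\cB\qquad\text{and}\qquad\widehat H\beta^\top+E_\cB
\]
given $\mathcal D$ have total variation distance tending to zero in probability.

First condition also on $b$ and use~\eqref{eq:Gamma}. The term with $\widetilde G$ changes the covariance of each of the $p$ rows from $I_N$ to $I_N+(np)^{-1/2}\beta\Theta\beta^\top$. The total Kullback--Leibler divergence is at most $\|\beta\|_F^4/(4n)$, so we may drop this term. It remains to compare $E_\cB+\Delta$ with $E_\cB$, where
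\[
\Delta=X(b\,\Theta-\hat b\,\Theta_v)\beta^\top/\sqrt{np}
\]
and $b$ follows the posterior. Let $\Delta'$ be an independent copy given $\mathcal D$. There is a constant $C_\beta$ with $\|\Delta\|_F\le C_\beta$ whp. Also $\langle\Delta,\Delta'\rangle\to0$ in probability, by~\eqref{eq:decor} and $\Theta\to\Theta_v$. Consider the density, relative to $E_\cB$, of the law of $E_\cB+\Delta$ restricted to $\{\|\Delta\|_F\le C_\beta\}$. Its mean tends to $1$. Its second moment is
\[
\E\bigl[e^{\langle\Delta,\Delta'\rangle}\mathbf 1\{\|\Delta\|_F\le C_\beta,\ \|\Delta'\|_F\le C_\beta\}\bigm|\mathcal D\bigr],
\]
which also tends to $1$. So the density tends to $1$ in $L^2$, and the claim follows.

By dominated convergence in $\beta$, the Bayes risk changes by $o(1)$ if the observations in $\cB$ are replaced by $(g_t,\widehat Hb_t+e_t)$. Given $\mathcal D$, these are equivalent to $(g_t,(\widehat H^\top\widehat H)^{1/2}b_t+z_t)$. By Proposition~\ref{prop:post}(c), the Bayes risk is therefore
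\[
\E\,\cR^N_{j,r}(\widehat H^\top\widehat H)+o(1)\longrightarrow\cR^N_{j,r}(Y_{h,w}).
\]
Let $h\downarrow0$ and then $N\to\infty$. Lemmas~\ref{lem:fixed} and~\ref{lem:limit} finish the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:threshold}}

Part (i) follows from Theorem~\ref{thm:qml}. Part (ii) follows from Theorem~\ref{thm:minimax} and Lemma~\ref{lem:visible}.

For (iii) we use the truncated second moment method, as in~\cite{PWBM}. Since $\SNR_j<\infty$, the component of $b_t$ in $\cE_j$ is independent of the other factors, and the law of the other factors does not change at $\tau_j$. We place the loadings of the other factors on the first coordinates. These coordinates then act only as independent randomization. On the remaining $p'=p-O(1)$ coordinates we take
\[
X=(np')^{-1/4}Gb^\top+E,
\]
where from now on $b$ and $A_i$ denote the components in $\cE_j$. As before, this prior lies in $\cP_n^c$ whp. Let $\mathbb Q_\tau$ be the law of $X$ when $\tau_j=\tau$, and let $\mathbb Q_0$ be the law of $E$.

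Let $n_i$ be the length of regime $i$. For small $c$ there is $\rho<1$ such that $\|\sum_i(n_i/n)A_i\otimes A_i\|\le\rho$ for all allowed $\tau$ and large $n$. Choose $\epsilon>0$ with $(1+\epsilon)^2\rho<1$. The event
\[
\mathcal G=\Bigl\{G^\top G\preceq(1+\epsilon)p'I,\ \sum_{\tau_{i-1}<t\le\tau_i}b_tb_t^\top\preceq(1+\epsilon)n_iA_i\text{ for all }i\Bigr\}
\]
holds whp. Consider the density, relative to $\mathbb Q_0$, of the law of $X$ restricted to $\mathcal G$. With an independent copy $(G',b')$, its second moment is at most
\[
\E\Bigl[\mathbf 1_{\mathcal G}\exp\frac{\langle Gb^\top,G'b'^\top\rangle}{\sqrt{np'}}\Bigr]\le\E\Bigl[\mathbf 1_{\mathcal G}\exp\frac{(1+\epsilon)\|b^\top b'\|_F^2}{2n}\Bigr],
\]
where we integrated out $G'$. Given $b$, the matrix $b^\top b'/\sqrt n$ is centered Gaussian, and on $\mathcal G$ its covariance is at most $(1+\epsilon)\rho I$. So the second moment is at most $C=(1-(1+\epsilon)^2\rho)^{-q^2/2}$. By the Cauchy--Schwarz inequality, every event $\mathcal H$ satisfies
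\[
\mathbb Q_\tau(\mathcal H)\le\sqrt{C\,\mathbb Q_0(\mathcal H)}+o(1).
\]
For $\eta<c$, choose at least $c/(2\eta)$ allowed values of $\tau$ that are more than $2\eta n$ apart. The events $\{|\tilde\tau-\tau|\le\eta n\}$ are disjoint, so one of them has $\mathbb Q_0$-probability at most $2\eta/c$. Its $\mathbb Q_\tau$-probability is then at most $\sqrt{2C\eta/c}+o(1)$. For $\eta\ge c$ the claim is trivial. \qed

\end{document}
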